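\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,times,fullpage,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{Subspace change points in sparse dynamic networks:\\ the computational barrier is paid only once}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study change points in the latent subspace of a dynamic network whose connection probabilities vary arbitrarily over time. When the average degree $d$ of a layer is below one, existing efficient methods need about $d^{-2}$ layers in every segment, whereas the known impossibility result stops at $d^{-1}$. We show that the higher price has to be paid only once. If a single segment, at an unknown position, has length about $d^{-2}$ and consecutive subspaces overlap, then all change points can be found at the information-theoretic spacing in nearly linear time. We also determine how much overlap is needed. For $n$ nodes, overlap $\gamma$ and change magnitude $\delta$, the spacing is
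$d^{-1}+(\sqrt n\,d\delta)^{-1}+\{d^2(1+n\gamma^4)\}^{-1}$
up to logarithmic factors. The first two terms are necessary for every method. The third term and the long segment are necessary for low-degree polynomials. The method needs no positivity, smoothness or spectral balance of the layers.
\end{abstract}

\section{Introduction}

A dynamic network is a sequence of graphs on a common set of nodes, and a basic task is to find the times at which its structure changes. The task is well understood when the probability matrix is piecewise constant \citep{Wang2021}. In many applications, however, connection probabilities fluctuate from layer to layer while the communities persist. \citet{Zhang2023} model this by letting the probability matrix move freely inside a low-dimensional subspace, and by defining change points as the times at which the subspace jumps.

Their theory leaves a gap. Consider $n$ nodes, edge probabilities of order $\rho\prec1/n$, well-conditioned layers, and jumps of constant size at least $\Delta$ layers apart. Up to logarithms, their method is consistent when $(n\rho)^2\Delta\succ1$, and they prove impossibility when $n\rho\Delta\prec1$. Their Remark 1 suggests that the extra factor $(n\rho)^{-1}$ is the price of allowing indefinite layers. Results for a fixed subspace support this view. In the multi-layer stochastic block model (SBM) with $\Delta$ layers, \citet{Lei2024} show that exhaustive search works when $n\rho\Delta\succ1$, while low-degree polynomials need $(n\rho)^2\Delta\succ1$, again up to logarithms. \citet{Agterberg2026} finds the analogous gap under Gaussian noise. It is therefore natural to expect that every segment must be long enough to cross the computational barrier.

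We show that one long segment is enough, and we determine the boundary that takes the place of $(n\rho)^2\Delta\simeq1$. Let $n\rho\alpha$ be a lower bound on the nonzero singular values of each probability matrix, and put $d=n\rho\alpha^2$. Let $\delta$ be the change magnitude, $\Lambda$ the length of the longest segment, and $\gamma$ the smallest principal cosine between consecutive subspaces. Up to logarithmic factors, the conditions for efficient detection are
\begin{equation}\label{eq:phase}
d\Delta\min\{1,\sqrt n\,\delta\}\succ1,\qquad d^2\Lambda\succ1,\qquad d^2\Delta\,(1+n\gamma^4)\succ1 .
\end{equation}
When all three hold, a nearly linear-time algorithm recovers every change point (Theorem~\ref{thm:upper}). When the first fails, no method is consistent, even if the subspace of the long segment is known (Theorem~\ref{thm:stat}). When either of the other two fails, low-degree polynomials cannot tell whether a change occurs at a prescribed time (Theorem~\ref{thm:comp}). Thus the barrier of \citet{Lei2024} constrains the longest segment rather than the shortest. The gap in the spacing closes completely once $\gamma\succeq(nd)^{-1/4}$, so consecutive subspaces may even be asymptotically orthogonal. An overlap below $n^{-1/4}$ brings no gain, although it may be far above the overlap $n^{-1/2}$ of unrelated subspaces. To our knowledge, neither the role of the longest segment nor the third condition has appeared before.

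Several ingredients come from earlier work. Our update interpolates between the bias-adjusted square of \citet{Lei2023} and a debiased higher-order orthogonal iteration \citep{DeLathauwer2000}; the gradient step of \citet{Agterberg2026} is closely related. We use fresh data at each step, as in \citet{Hardt2014}. \citet{Richard2014} showed that side information helps iterative methods in tensor PCA. The idea that a small seed can propagate through an otherwise hard problem underlies spatial coupling in coding and compressed sensing \citep{Kudekar2011,Krzakala2012}. There the coupling is designed, whereas here it is supplied by time, and the positions of the seed and of the segments are unknown. The factor $\sqrt n\,\delta$ is the multi-layer form of the two-sample rate of \citet{Brahma2026}, whose test requires $n\rho\succ\sqrt n$. Our lower bounds apply the cumulant method of \citet{Schramm2022}, information percolation \citep{Polyanskiy2020,Abbe2020}, and the second moment method of \citet{Ingster2003}. Their main difficulty is that each segment carries information about the next, so one must show that this information dies out along a chain of segments.

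Section 2 describes the model and the method. Section 3 states the guarantee and the matching lower bounds. Section 4 works out examples, Section 5 concludes, and the Appendix contains all proofs.

\paragraph{Notations.} We write $[K]=\{1,\dots,K\}$ and $\ell=\log(n+T)$. The relations $a\prec b$, $a\preceq b$ and $a\simeq b$ mean $a=o(b)$, $a=O(b)$ and $a\preceq b\preceq a$. The norm $\|\cdot\|$ is Euclidean or spectral, $\col(\bm X)$ is the column space of $\bm X$, and $\bm\Pi_{\cU}$ is the orthogonal projector onto a subspace $\cU$. The image of $\cU$ under $\bm S$ is $\bm S\cU$. The \emph{overlap} of $\cU$ with $\cV$ is
$$\ov(\cU,\cV)=\min_{v\in\cV,\ \|v\|=1}\|\bm\Pi_{\cU}v\| .$$
It is nondecreasing in $\cU$. For equal dimensions it is symmetric and equals the smallest principal cosine. The positive constants $c,C$ depend at most on the rank bound $R$ and may change from line to line.

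\section{Proposed method}

We observe symmetric matrices $\bm A_1,\dots,\bm A_T\in\{0,1\}^{n\times n}$. All entries on and above the diagonals are independent, and $\bm P_t=\E\bm A_t$. There are $K\ge0$ change points, with $1=\tau_0<\tau_1<\dots<\tau_{K+1}=T+1$. Following \citet{Zhang2023}, each segment $[\tau_{k-1},\tau_k)$ obeys the common subspace model of \citet{Arroyo2021},
\begin{equation}\label{eq:model}
\bm P_t=\rho\,\bm V^{(k)}\bm M_t(\bm V^{(k)})^\top,\qquad \|\bm P_t\|_{\max}\le\rho\le1,\qquad \sigma_{\min}(\bm M_t)\ge n\alpha .
\end{equation}
Here $0<\alpha\le1$, the matrix $\bm V^{(k)}$ has between $1$ and $R$ orthonormal columns, and $\cV_k=\col(\bm V^{(k)})$. The bound $R$ is fixed, and the ranks are unknown and may change. The symmetric matrices $\bm M_t$ are otherwise arbitrary. Recall that $d=n\rho\alpha^2$.

\subsection{Two statistics}

The first statistic improves a rough guess of the current subspace. For a pair $e=\{i,j\}$, possibly with $i=j$, let $\bm J_e$ be the matrix with ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Then $\bm A_t=\sum_eA_{t,e}\bm J_e$. For a set $\cT$ of times, called a \emph{batch}, and a subspace $\cW$, define
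\begin{equation}\label{eq:S}
\bm S_{\cT}(\cW)=\sum_{t\in\cT}\Big(\bm A_t\bm\Pi_{\cW}\bm A_t-\sum_eA_{t,e}\bm J_e\bm\Pi_{\cW}\bm J_e\Big).
\end{equation}
For $\cW=\mathbb R^n$ this is $\sum_t\{\bm A_t^2-\diag(\bm A_t\bm 1)\}$, the matrix used by \citet{Lei2023} and \citet{Zhang2023}. That matrix uses only pairs of edges with a common node, which are rare in a sparse layer. For a low-dimensional $\cW$, all pairs of distinct edges in a layer contribute. The next lemma covers both cases.

\begin{lemma}\label{lem:step}
Let $\cT$ consist of $L$ times in one segment, whose subspace $\cV$ has orthonormal basis $\bm V$. Let $\cU,\cW$ be fixed subspaces with $\ov(\cU,\cV)\ge g>0$, $\ov(\cW,\cV)\ge h>0$ and $\dim\cW\le m$. There is a random matrix $\bm N$ such that $\col(\bm V+\bm N)\subseteq\bm S_{\cT}(\cW)\cU$ with probability at least $1-C/(Lndg^2h^2)$, and for every fixed $\bm X$,
$$\E\|\bm X^\top\bm N\|_F^2\le C\sigma^2\|\bm X\|_F^2,\qquad
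\sigma^2=\frac1{Lndh^2}+\frac{m}{Ln^2d^2g^2h^4}+\frac{m^2}{n^4\alpha^4g^2h^4}.$$
\end{lemma}

The error $\bm N$ has norm at most of order $\sqrt n\,\sigma$, so a small overlap grows when $ng^2\sigma^2$ is small. With $\cW=\mathbb R^n$ this requires $Ld^2\succ1$. With a low-dimensional $\cW=\cU$ it requires only $Ld\succ1$ and $Ld^2ng^4\succ1$. Moreover, $\bm N$ has size only $\sigma$ along any fixed direction. An estimate of $\cV_k$ therefore inherits the overlap of $\cV_k$ with $\cV_{k+1}$, even when that overlap is much smaller than the estimation error.

The second statistic compares two subspaces. For $\bm X_1,\bm X_2$ of full column rank, define the oblique projector
$$\bm Q(\bm X_1,\bm X_2)=\bm X_1(\bm X_2^\top\bm X_1)^{-1}\bm X_2^\top,$$
and set it to zero if the inverse does not exist. It depends only on the two column spaces. Building it from two independent estimates removes the squared estimation error from the comparison.

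\begin{lemma}\label{lem:test}
Let $\bm V,\bm V'$ each have at most $R$ orthonormal columns. Put $\theta=\|\bm V\bm V^\top-\bm V'\bm V'^\top\|_F$, $\bm\Theta=(\bm I-\bm V\bm V^\top)\bm V'$ and $\bm\Theta'=(\bm I-\bm V'\bm V'^\top)\bm V$. Let $\bm X_a=\bm V+\bm N_a$ for $a=1,2$ and $\bm X_a=\bm V'+\bm N_a$ for $a=3,4$. Suppose that for some $\epsilon\le1/8$ and all $a\ne b$,
$$\|\bm V^\top\bm N_a\|,\ \|\bm V'^\top\bm N_a\|\le\epsilon,\qquad
\|\bm\Theta^\top\bm N_a\|,\ \|\bm\Theta'^\top\bm N_a\|\le\epsilon\theta,\qquad
\|\bm N_a^\top\bm N_b\|\le\epsilon^2 .$$
Then $\bm Q=\bm Q(\bm X_1,\bm X_2)$ and $\bm Q'=\bm Q(\bm X_3,\bm X_4)$ satisfy $|\tr\{(\bm Q-\bm Q')^2\}-\theta^2|\le C(\epsilon\theta+\epsilon^2)$.
\end{lemma}

\subsection{Detection algorithm}

Put $\nu=\lceil\log_2n\rceil$ and $q=2\lceil10\ell\rceil$. The basic routine, called a \emph{run}, takes a subspace $\cH$, called the \emph{hint}, and $2\nu+2$ disjoint batches of a common size $L$. Each evaluation of $\bm S$ below uses a new batch.
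\begin{enumerate}
\item Let $\cU$ be the span of $R$ independent standard Gaussian vectors. Repeat $\cU\leftarrow\bm S(\mathbb R^n)\cU$ for $\nu$ steps.
\item Set $\cU\leftarrow\cU+\cH$. Repeat $\cU\leftarrow\bm S(\cU)\cU$ for $\nu$ steps.
\item Replace $\cU$ by the span of the eigenvectors of $\bm\Pi_{\cU}\bm S(\cU)\bm\Pi_{\cU}$ with eigenvalues above $L(n\rho\alpha)^2/800$, keeping at most the top $R$.
\item Output $\bm S(\cU)\cU$.
\end{enumerate}

The full procedure uses two batch sizes $L$ and $L'$, where $L$ divides $L'$. Cut $[T]$ into consecutive \emph{blocks} of length $B=4q(2\nu+2)L$, and separately into \emph{long blocks} of length $B'=4q(2\nu+2)L'$, discarding incomplete ones. There are four passes, and pass $p$ reads only the times $t\equiv p\pmod 4$. In each pass, a block or long block thus supplies data for $q$ runs on disjoint batches. In Algorithm~\ref{alg}, any undefined subspace is $\{0\}$.

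\begin{algorithm}[!ht]
\DontPrintSemicolon
\KwIn{$L$, $L'$, $R$, $n\rho\alpha$ and $\delta$}
Pass 0. In each long block make $q$ runs with batch size $L'$ and hint $\{0\}$. For every block $j$ inside it, let $\cO^0_j$ be the span of their outputs.\;
Pass 1. For increasing $j$, make $q$ runs in block $j$ with hint $\cO^0_j+\cO^1_{j-1}+\cO^1_{j-2}$. Let $\cO^1_j$ be the span of their outputs.\;
Pass 2. For decreasing $j$, make $q$ runs in block $j$ with hint $\cO^1_j+\cO^2_{j+1}+\cO^2_{j+2}$. Let $\cO^2_j$ be the span of their outputs.\;
Pass 3. Make $q$ runs in each block $j$ with hint $\cO^2_j$. For $i\in[q/2]$, let $\bm Q_{j,i}$ be the oblique projector of outputs $2i-1$ and $2i$.\;
Flag each interior block $j$ for which the median of $\tr\{(\bm Q_{j-1,i}-\bm Q_{j+1,i})^2\}$ over $i\in[q/2]$ exceeds $\delta/2$.\;
\KwOut{the starting times $\widehat\tau_1<\dots<\widehat\tau_{\widehat K}$ of the maximal strings of consecutive flagged blocks}
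\caption{Change point detection by handing over subspaces}\label{alg}
\end{algorithm}

The algorithm never needs to decide which runs have succeeded. A failed run, or a run that straddles a change point, adds at most $R$ useless directions to a hint and cannot reduce its overlap. Every hint has dimension at most $3Rq$.

\section{Theory}

Let $\Delta\le\Lambda$ be positive integers, $\delta\in(0,1]$ and $\gamma\in[0,1]$. A segment of length at least $\Lambda$ is called an \emph{anchor}.

\begin{assumption}\label{as:class}
Every segment has length at least $\Delta$, and $\|\bm\Pi_{\cV_{k+1}}-\bm\Pi_{\cV_k}\|_F^2\ge\delta$ for $k\in[K]$. For each segment $k$ there is an anchor $k_0$ such that $\ov(\cV_l,\cV_{l'})\ge\gamma$ for every step $l\to l'$ of the monotone walk from $k_0$ to $k$ through adjacent segments.
\end{assumption}

Let $\mathcal P$ be the class of sequences that satisfy \eqref{eq:model} and Assumption~\ref{as:class}. The last requirement holds if there is one anchor and all consecutive subspaces have overlap at least $\gamma$ in both directions. It is void when $\Lambda=\Delta$, so the model of \citet{Zhang2023} is included. Define
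$$\Delta_*=1+\frac1d+\frac1{\sqrt n\,d\delta}+\frac1{d^2(1+n\gamma^4)} .$$

\begin{assumption}\label{as:snr}
(1) $nd\ge1$, $n\alpha^4\ge c_1\ell^3$ and $\delta\ge n^{-2}$.\quad (2) $\Delta\ge c_2\ell^4\Delta_*$ and $\Lambda\ge c_2\ell^4d^{-2}$.
\end{assumption}

Here $c_1$, and then $c_2$, are sufficiently large constants depending only on $R$. Part (1) fixes the range of parameters. For $\alpha\simeq1$, it allows layers with a bounded expected number of edges and changes that move a single node between balanced communities. Part (2) is the quantitative form of \eqref{eq:phase}.

\begin{proposition}\label{prop:run}
Suppose Assumption~\ref{as:snr}(1) holds. Consider a run whose batches lie in one segment, with subspace $\cV$ and orthonormal basis $\bm V$, and whose hint $\cH$ is fixed and has dimension at most $3Rq$. Suppose that $Ld\ge c_1\ell^2$ and that either
\begin{enumerate}
\item[(a)] $Ld^2\ge c_1\ell^2/2$, or
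\item[(b)] $n\gamma^4\ge1$, $Ld^2n\gamma^4\ge c_1\ell^2/2$ and $\ov(\cH,\cV)\ge\gamma/4$.
\end{enumerate}
Then there is a random matrix $\bm N$, determined by the data and random start of the run, such that $\|\bm N\|\le1/2$ and the output equals $\col(\bm V+\bm N)$ with probability at least $0.98$. For every fixed $\bm X$,
\begin{equation}\label{eq:iso}
\E\|\bm X^\top\bm N\|_F^2\le C\sigma_L^2\|\bm X\|_F^2,\qquad \sigma_L^2=\frac1{Lnd}+\frac1{n^4\alpha^4}.
\end{equation}
\end{proposition}

Case (a) acquires a subspace from scratch, and case (b) takes it over from a neighbor. The error bound is the same in both cases and does not depend on the quality of the hint. Hence errors do not accumulate across change points.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:class} and \ref{as:snr} hold, and take $L=\lceil c_1\ell^2\Delta_*\rceil$ and $L'=L\lceil c_1\ell^2/(Ld^2)\rceil$. With probability at least $1-4(n+T)^{-2}$, Algorithm~\ref{alg} returns
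$$\widehat K=K\qquad\text{and}\qquad\max_{k\in[K]}|\widehat\tau_k-\tau_k|\le\frac{c_2}4\,\ell^4\Delta_* .$$
Given the edge lists, it uses $O(\ell^2n^2\rho T)$ arithmetic operations in expectation.
\end{theorem}

The error is at most $\Delta/4$, and it is $o(\Delta)$ when $\Delta\succ\ell^4\Delta_*$. For $n\rho\preceq1$, Theorem 1 of \citet{Zhang2023} requires $\Delta\succ\ell^2/(d^2\delta)$, together with $T\preceq n$ and $\sigma_{\max}(\bm M_t)\simeq\sigma_{\min}(\bm M_t)$. Our logarithmic factor is larger, but $\Delta_*\preceq1/(d^2\delta)$ throughout this regime, and the last two restrictions are removed.

We next show that each condition in \eqref{eq:phase} is needed. For the rest of this section, $R\ge2$, $\alpha\le1/32$, $\gamma\le1/16$, $\ell^3\le n$, and $n$ is a sufficiently large multiple of $4$. An estimator \emph{succeeds} if $\widehat K=K$ and $|\widehat\tau_k-\tau_k|<\Delta/2$ for all $k\in[K]$.

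\begin{theorem}\label{thm:stat}
There is an absolute constant $c_3>0$ with the following property. If $T\ge\Lambda+(\nu+1)\Delta$ and $d\Delta\min\{1,\sqrt n\,\delta\}\le c_3$, then every estimator fails with probability at least $1/3$ on some member of $\mathcal P$. This remains true if the first segment is an anchor whose probability matrices are known.
\end{theorem}

For the computational bound, define a \emph{test prior} to be a joint law of a uniform sign $\xi$ and a sequence $\{\bm P_t\}$, together with a fixed time $\tau^\circ$, such that the following holds with probability at least $1-1/n$. The sequence lies in $\mathcal P$; if $\xi=1$, then $\tau^\circ$ is a change point; and if $\xi=-1$, then all change points are at distance at least $\Delta$ from $\tau^\circ$. On this event a successful estimator determines $\xi$.

\begin{theorem}\label{thm:comp}
Suppose that one of the following holds.
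\begin{enumerate}
\item[(i)] $\beta:=d^2\Lambda<1$ and $T\ge2\Lambda$.
\item[(ii)] $\beta:=d^2\Delta(1+n\gamma^4)<1$, $d\Delta\ge c_3$ and $T\ge\Lambda+(K_0+1)\Delta$, where
$$K_0=\max\{2,\lceil4\log n/\log(1/\beta)\rceil\}.$$
\end{enumerate}
Then there is a test prior, supported on two-community SBMs, under which every polynomial $f$ of degree at most $D\ge1$ in the entries of $\bm A_1,\dots,\bm A_T$ satisfies
$$\E\{f(\bm A_1,\dots,\bm A_T)-\xi\}^2\ge1-c_4D^{12}\sqrt\beta ,$$
where $c_4$ is an absolute constant. In case (ii), the first segment is an anchor whose probability matrices are known, and there are at most $K_0+1$ change points.
\end{theorem}

The constant estimator $f=0$ has risk $1$. If $\beta\le\ell^{-50}$, polynomials of degree $\ell^2$ do asymptotically no better. If $\beta\le n^{-\varepsilon}$ for a fixed $\varepsilon>0$, the same holds for degree $n^{\varepsilon/25}$. Case (ii) then uses a bounded number of change points, so the failure is not caused by the degree needed to traverse a long chain. The excluded range $d\Delta<c_3$ is covered by Theorem~\ref{thm:stat}. In case (i), all consecutive subspaces have overlap at least $\gamma$ and the bound does not depend on $T$, so a long record cannot replace a long segment.

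\begin{remark}
Theorem~\ref{thm:comp} is unconditional, but it concerns a restricted class of estimators. As in \citet{Lei2024} and \citet{Schramm2022}, it is evidence of hardness for polynomial-time algorithms, not a proof of it. Where the last term of $\Delta_*$ is dominated by the others, the optimality of the spacing in Theorem~\ref{thm:upper}, up to logarithms, follows from Theorem~\ref{thm:stat} alone.
\end{remark}

\section{Examples}

\textbf{Reassignment.} Take two communities of equal size, and let a fraction $p$ of each switch sides at a change point. The overlap is $|1-2p|$. The first two terms of \eqref{eq:phase} therefore describe the problem completely unless $p$ is within order $(nd)^{-1/4}$ of one half. Table~\ref{tab} shows the transition.

\begin{table}[!ht]
\centering
\caption{Spacing needed, up to logarithms, when $\alpha\simeq\delta\simeq1$, $d=n^{-a}$ with $0<a\le1$, $\gamma\simeq n^{-b}$, and one segment has length at least $c_2\ell^4n^{2a}$.}\label{tab}
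\begin{tabular}{lccc}
\toprule
& $b\le\frac{1-a}4$ & $\frac{1-a}4\le b\le\frac14$ & $b\ge\frac14$\\
\midrule
Signal condition of \citet{Zhang2023} & $n^{2a}$ & $n^{2a}$ & $n^{2a}$\\
Algorithm~\ref{alg} & $n^{a}$ & $n^{2a+4b-1}$ & $n^{2a}$\\
Matching lower bound & Theorem~\ref{thm:stat} & Theorem~\ref{thm:comp} & Theorem~\ref{thm:comp}\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Merging and splitting.} If two communities merge, then $\cV_{k+1}\subset\cV_k$. The overlap is $1$ forward in time and $0$ backward, and for a split the roles are reversed. Assumption~\ref{as:class} thus covers a merge that follows an anchor and a split that precedes one.

\textbf{Known attributes.} Suppose node attributes, such as party membership in a network of politicians, span a known subspace of dimension at most $R$. Use it in place of every $\cO^0_j$. The proof of Theorem~\ref{thm:upper} then applies with no condition on $\Lambda$, where the anchors are now the segments with which this subspace has overlap at least $\gamma$.

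\section{Conclusion}

In a sparse heterogeneous network, finding a subspace from scratch takes about $d^{-2}$ layers by known efficient methods. Following it through a large change takes only about $d^{-1}$ layers, provided the overlap is at least of order $(nd)^{-1/4}$. We have given an algorithm that exploits this difference, and lower bounds that match each of its three requirements up to logarithms. The tuning of the algorithm uses the parameters of the class, and a fully adaptive version remains open. So do the exact logarithmic factors and the case of growing rank.

\section*{Appendix A: Technical proofs}

If the columns of $\bm X$ lie in $\cU$, then $\|\bm X^\top v\|\le\|\bm X\|\,\|\bm\Pi_{\cU}v\|$ for all $v$. Hence, for orthonormal bases $\bm V,\bm V'$ of $\cV,\cV'$,
\begin{equation}\label{eq:ov}
\col(\bm V+\bm N)\subseteq\cU\quad\Longrightarrow\quad
\ov(\cU,\cV')\ge\frac{\ov(\cV,\cV')-\|\bm V'^\top\bm N\|}{1+\|\bm N\|}.
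\end{equation}
The constants $c,C$ below do not depend on $c_1$ or $c_2$.

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:step}.}
Write $\bm\Omega=\bm\Pi_{\cW}$ and $\bm E_t=\bm A_t-\bm P_t$, and let all sums over $t$ run over $\cT$. Put
$$\bm\Sigma=\rho^2\sum_t\bm M_t\bm V^\top\bm\Omega\bm V\bm M_t,\qquad
\bm G=\sum_t\bm E_t\bm\Omega\bm P_t\bm V\bm\Sigma^{-1/2}.$$
The eigenvalues of $\bm V^\top\bm\Omega\bm V$ are at least $h^2$, so those of $\bm\Sigma$ are at least $\lambda:=L(n\rho\alpha h)^2$. Since $A_{t,e}^2=A_{t,e}$, we have $\bm S:=\bm S_{\cT}(\cW)=\sum_t\sum_{e\ne f}A_{t,e}A_{t,f}\bm J_e\bm\Omega\bm J_f$. Expanding gives
\begin{equation}\label{eq:dec}
\bm S=\bm V\bm\Sigma\bm V^\top+\bm G\bm\Sigma^{1/2}\bm V^\top+\bm V\bm\Sigma^{1/2}\bm G^\top+\bm Z,
\end{equation}
where
$$\bm Z=\sum_t\sum_{e\ne f}E_{t,e}E_{t,f}\bm J_e\bm\Omega\bm J_f-\sum_t\sum_e(2P_{t,e}E_{t,e}+P_{t,e}^2)\bm J_e\bm\Omega\bm J_e .$$

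For all vectors $x,y$ we have $\sum_e(x^\top\bm J_ey)^2\le2\|x\|^2\|y\|^2$. The $E_{t,e}$ are independent and centered, with variance at most $\rho$. Therefore, for unit vectors $x,a$,
\begin{equation}\label{eq:G}
\E(x^\top\bm Ga)^2\le2\rho\sum_t\|\bm\Omega\bm P_t\bm V\bm\Sigma^{-1/2}a\|^2=2\rho .
\end{equation}
Now let $x,y$ be unit vectors and $c_{ef}=x^\top\bm J_e\bm\Omega\bm J_fy$. Summing over an orthonormal basis of $\cW$ gives $\sum_f\|\bm\Omega\bm J_fy\|^2\le2m$, and likewise for $x$. Hence $\sum_{e,f}c_{ef}^2\le4m$ and, by Cauchy--Schwarz, $\sum_e|c_{ee}|\le2m$. The quadratic, linear and constant parts of $x^\top\bm Zy$ are orthogonal in $L^2$, so
\begin{equation}\label{eq:Z}
\E(x^\top\bm Zy)^2\le2L\rho^2\sum_{e\ne f}c_{ef}^2+4L\rho^3\sum_ec_{ee}^2+(2Lm\rho^2)^2\le16Lm\rho^2+4L^2m^2\rho^4 .
\end{equation}

Let $\bm Y=\bm\Pi_{\cU}\bm V(\bm V^\top\bm\Pi_{\cU}\bm V)^{-1}$. Its columns lie in $\cU$, and $\bm V^\top\bm Y=\bm I$ and $\|\bm Y\|\le1/g$. By \eqref{eq:dec},
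$$\bm S\bm Y\bm\Sigma^{-1/2}=\bm V\bm\Sigma^{1/2}\bm F+\bm G+\bm Z\bm Y\bm\Sigma^{-1/2},\qquad\bm F=\bm I+\bm G^\top\bm Y\bm\Sigma^{-1/2}.$$
By \eqref{eq:G} and Markov's inequality, $\|\bm F-\bm I\|\le1/2$ except with probability $C\rho/(g^2\lambda)=C/(Lndg^2h^2)$. On this event put
$$\bm N=(\bm G+\bm Z\bm Y\bm\Sigma^{-1/2})\bm F^{-1}\bm\Sigma^{-1/2},$$
so that $\bm V+\bm N=\bm S\bm Y\bm\Sigma^{-1/2}\bm F^{-1}\bm\Sigma^{-1/2}$ has its columns in $\bm S\cU$. Otherwise put $\bm N=\bm 0$. In both cases $\|\bm X^\top\bm N\|_F\le2\lambda^{-1/2}\|\bm X^\top(\bm G+\bm Z\bm Y\bm\Sigma^{-1/2})\|_F$. Then \eqref{eq:G} and \eqref{eq:Z} give
$$\E\|\bm X^\top\bm N\|_F^2\le C\Big(\frac\rho\lambda+\frac{Lm\rho^2+L^2m^2\rho^4}{g^2\lambda^2}\Big)\|\bm X\|_F^2=C\sigma^2\|\bm X\|_F^2. \eqno\blacksquare$$

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:test}.}
Both $\bm X_2^\top\bm X_1$ and $\bm X_4^\top\bm X_3$ are within $2\epsilon+\epsilon^2\le1/2$ of the identity. Thus $\bm Q$ and $\bm Q'$ are idempotent, and
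$$\tr\{(\bm Q-\bm Q')^2\}=\tr\{\bm Q'(\bm I-\bm Q)\}+\tr\{\bm Q(\bm I-\bm Q')\}.$$
With $\bm H=\bm V^\top\bm V'$, put
$$\widetilde{\bm X}_3=\bm X_3-\bm X_1\bm H=\bm\Theta+\bm N_3-\bm N_1\bm H,\qquad
\widetilde{\bm X}_4=\bm X_4-\bm X_2\bm H=\bm\Theta+\bm N_4-\bm N_2\bm H .$$
Since $(\bm I-\bm Q)\bm X_1=\bm0$ and $\bm X_2^\top(\bm I-\bm Q)=\bm0$,
$$\bm X_4^\top(\bm I-\bm Q)\bm X_3=\widetilde{\bm X}_4^\top\widetilde{\bm X}_3-(\widetilde{\bm X}_4^\top\bm X_1)(\bm X_2^\top\bm X_1)^{-1}(\bm X_2^\top\widetilde{\bm X}_3).$$
Every product $\bm N_a^\top\bm N_b$ on the right has $a\ne b$. Also $\bm\Theta^\top\bm V=\bm0$ and $\theta^2\le2R$. Hence the first term is $\bm\Theta^\top\bm\Theta+O(\epsilon\theta+\epsilon^2)$, and both outer factors of the second term are $O(\epsilon)$. It follows that
$$\tr\{\bm Q'(\bm I-\bm Q)\}=\tr\{(\bm X_4^\top\bm X_3)^{-1}\bm X_4^\top(\bm I-\bm Q)\bm X_3\}=\|\bm\Theta\|_F^2+O(\epsilon\theta+\epsilon^2).$$
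Add the symmetric identity and use $\|\bm\Theta\|_F^2+\|\bm\Theta'\|_F^2=\theta^2$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:run}.}
Let $r=\dim\cV$ and $m=R+3Rq\le C\ell$. Throughout the run $\dim\cU\le m$, and $n\ge c_1\ell^3$ because $\alpha\le1$. Each step uses a new batch, so Lemma~\ref{lem:step} applies conditionally on the past.

Suppose that before an update $\ov(\cU,\cV)\ge g$, where $c/\sqrt n\le g\le1/4$. If the inclusion in Lemma~\ref{lem:step} holds with $\|\bm V^\top\bm N\|\le1/2$ and $\|\bm N\|\le1/(8g)$, then by \eqref{eq:ov} the new overlap is at least $4g/(1+8g)\ge\min\{2g,1/4\}$. By Markov's inequality and $ng^2\ge c^2$, this fails with probability at most
\begin{equation}\label{eq:fail}
C\{(Lndg^2h^2)^{-1}+ng^2\sigma^2\}.
\end{equation}

\emph{Step 1, in case (a).} Let $\bm X_0$ consist of the first $r$ Gaussian vectors. The initial overlap is at least $\sigma_{\min}(\bm V^\top\bm X_0)/\|\bm X_0\|$, which exceeds $c/\sqrt n$ with probability at least $0.99$. For $\cW=\mathbb R^n$, the bound \eqref{eq:fail} is at most
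$$C\Big(\frac1{Ld}+\frac1{Ld^2}+\frac1{n\alpha^4}\Big)\le\frac C{c_1\ell}.$$
After $\nu$ updates the overlap is therefore at least $1/4$, except with probability $0.01+C/c_1$.

\emph{Step 2.} We start from $g=1/4$ in case (a) and from $g=\gamma/4$ in case (b). In both cases $ng^4\ge1/256$ and $Ld^2ng^4\ge c_1\ell^2/512$, and these bounds persist as $g$ grows. For $\cW=\cU$ and $h=g$, the bound \eqref{eq:fail} is at most
$$C\Big(\frac1{Ld}+\frac m{Ld^2ng^4}+\frac{m^2}{n^2\alpha^4}\Big)\le\frac C{c_1\ell}.$$
So Step 2 ends with overlap at least $1/4$, except with additional probability $C/c_1$.

\emph{Step 3.} Let $\bm U$ be an orthonormal basis of $\cU$, and use \eqref{eq:dec} with $h=1/4$ and $\lambda=L(n\rho\alpha)^2/16$. Then
$$\bm U^\top\bm S\bm U=\bm\Phi\bm\Sigma\bm\Phi^\top-\bm U^\top\bm G\bm G^\top\bm U+\bm U^\top\bm Z\bm U,\qquad\bm\Phi=\bm U^\top\bm V+\bm U^\top\bm G\bm\Sigma^{-1/2}.$$
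Fix a small absolute constant $\epsilon_0$. By \eqref{eq:G} and \eqref{eq:Z}, we have $\|\bm U^\top\bm G\|\le\epsilon_0\sqrt\lambda$ and $\|\bm U^\top\bm Z\bm U\|\le\epsilon_0\lambda$, except with probability
$$C\Big(\frac m{Lnd}+\frac{m^3}{Ln^2d^2}+\frac{m^4}{n^4\alpha^4}\Big)\le\frac{Cm^3}n\le\frac C{c_1}.$$
On this event $\|\bm\Phi-\bm U^\top\bm V\|\le\epsilon_0$. So $\bm\Phi\bm\Sigma\bm\Phi^\top$ has rank $r$ and nonzero eigenvalues at least $\lambda/25$, while the remainder has norm at most $2\epsilon_0\lambda$. The threshold is $\lambda/50$, so Weyl's inequality shows that exactly $r$ eigenvectors are kept. By the Davis--Kahan theorem, their projector in the coordinates $\bm U$ is within an absolute multiple of $\epsilon_0$ of the projector onto $\col(\bm\Phi)$. For each unit $a$, the vector $\bm U^\top\bm Va$ has norm at least $1/4$ and lies within $\epsilon_0$ of $\col(\bm\Phi)$. The new $\cU$ therefore has dimension $r$ and overlap at least $1/5$.

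\emph{Step 4.} Apply Lemma~\ref{lem:step} with $g=h=1/5$ and dimension bound $R$. Since $nd\ge1$, we have $\sigma^2\le C\sigma_L^2$. The inclusion and the bound $\|\bm N\|\le1/2$ both hold except with probability $Cn\sigma_L^2\le C/c_1$. The output then has dimension at most $r$ and contains the $r$-dimensional space $\col(\bm V+\bm N)$, so the two are equal. Redefine $\bm N=\bm0$ if any of the above events fails; this preserves \eqref{eq:iso}. The total failure probability is at most $0.01+C/c_1\le0.02$. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
We have $B\le Cc_1\ell^4\Delta_*$ and $B'\le B+Cc_1\ell^4d^{-2}$. For large $c_2$, it follows that $8B\le c_2\ell^4\Delta_*\le\Delta$ and $2B'\le\Lambda$. The choice of $L$ and Assumption~\ref{as:snr}(1) give $Ld\ge c_1\ell^2$ and
\begin{equation}\label{eq:small}
\sqrt n\,\sigma_{L'}^2\le\sqrt n\,\sigma_L^2\le2\delta/c_1 .
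\end{equation}
Call a block or long block \emph{pure} if it lies in one segment.

\emph{Propagation.} We first show that, with high probability, Proposition~\ref{prop:run} applies in pass 3 to every pure block. If $n\gamma^4<1$, case (a) holds for every such run and there is nothing to prove. So let $n\gamma^4\ge1$, in which case $Ld^2n\gamma^4\ge c_1\ell^2/2$.

Consider a pure block $j$ in segment $k$. Call it \emph{primed} in pass $p$ if its hint has overlap at least $\gamma/4$ with $\cV_k$. Call it \emph{good} in pass $p$ if $\ov(\cO_j^p,\cV_{k'})\ge\gamma/4$ for each $k'\in\{k-1,k,k+1\}$ with $\ov(\cV_k,\cV_{k'})\ge\gamma$. This always includes $k'=k$.

Condition on all earlier computations, which are independent of the data for the current block and pass. If the block is primed, case (b) applies to each of its $q$ independent runs. By \eqref{eq:iso}, \eqref{eq:small} and $\gamma^2\ge n^{-1/2}$,
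$$\mathbb P\{\|(\bm V^{(k')})^\top\bm N\|>\gamma/2\}\le C\sigma_L^2/\gamma^2\le C/c_1 .$$
By \eqref{eq:ov}, each run alone makes the block good with probability at least $0.9$. A primed block thus fails to be good with probability at most $10^{-q}\le(n+T)^{-3}$. The same argument with case (a) shows that the blocks inside a pure long block are good in pass 0, with the same failure probability. Outside an event of probability $3(n+T)^{-2}$, none of these failures occurs in passes 0 to 2.

Each anchor contains a pure long block. The blocks inside it are primed in pass 1, and by induction the last pure block of the anchor is good in pass 1. The indices of successive pure blocks differ by at most two. Hence, if the last pure block of segment $l$ is good in pass 1 and $\ov(\cV_l,\cV_{l+1})\ge\gamma$, then all pure blocks of segment $l+1$ are good in pass 1. So, for every segment $k$ with $k_0\le k$ in Assumption~\ref{as:class}, the last pure block is good in pass 1 and primed in pass 2. By backward induction, all pure blocks of that segment are good in pass 2. This applies in particular to every anchor. The mirror image of the argument, within pass 2, covers the segments with $k_0>k$. Every pure block is therefore primed in pass 3.

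\emph{Testing.} Condition on passes 0 to 2, so that the runs of pass 3 are independent. Suppose blocks $j-1$ and $j+1$ are pure, and let $\theta$ be the Frobenius distance between the projectors of their segments. Fix $i$, and let $\bm N_1,\dots,\bm N_4$ be the errors of the four runs that define $\bm Q_{j-1,i}$ and $\bm Q_{j+1,i}$. By independence and two applications of \eqref{eq:iso}, $\E\|\bm N_a^\top\bm N_b\|_F^2\le Cn\sigma_L^4$ for $a\ne b$. Take $\epsilon=C'n^{1/4}\sigma_L$ with a large constant $C'$ depending only on $R$. By \eqref{eq:small}, $\epsilon^2\le C\delta/c_1$. Markov's inequality and \eqref{eq:iso} show that, with probability at least $0.9$, all four runs succeed and the hypotheses of Lemma~\ref{lem:test} hold. For large $c_1$, the $i$th trace is then below $\delta/2$ if $\theta=0$, and above $\delta/2$ if $\theta^2\ge\delta$. By Hoeffding's inequality, the median has the same property except with probability $e^{-0.16q}\le(n+T)^{-3}$. We take a union bound over $j$.

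Let $j_k$ be the block containing $\tau_k$. Its two neighbors are pure and lie in segments $k$ and $k+1$, so $j_k$ is flagged. If $|j-j_k|\ge2$ for all $k$, then blocks $j-1$, $j$ and $j+1$ lie in one segment, and $j$ is not flagged. As $\Delta\ge8B$, there is exactly one flagged string for each change point, and it starts within $2B$ of that change point.

\emph{Cost.} Only nonisolated nodes of a layer enter \eqref{eq:S}. Applying $\bm S$ to $O(\ell)$ vectors thus costs $O(\ell^2)$ per edge and $O(1)$ per layer. The remaining linear algebra costs $O(n\ell^2)$ per batch, with the traces computed from Gram matrices of size at most $R$. There are at most $T/L\le Td/\ell^2$ batches. Since $1\le nd\le n^2\rho$, the bound follows. \hfill$\blacksquare$

\medskip
\noindent\textbf{A chain prior.}
Both lower bounds use the following construction. Split $[T]$ into consecutive intervals $\cT_0,\dots,\cT_{K_0+1}$, and put $\bar\gamma=2\max\{\gamma,n^{-1/4}\}\le1/8$. Let $w_i^k$, for $i\in[n]$ and $k\ge1$, be independent uniform signs. Independently for each $i$ and $k\ge1$, let
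$$x_i^k=\begin{cases}w_i^k&\text{with probability }1/2,\\ w_i^{k-1}&\text{with probability }2\bar\gamma,\\ \text{a new uniform sign}&\text{otherwise.}\end{cases}$$
There are two versions.
\begin{itemize}
\item In the \emph{revealed} version, $w^0=x^0=z$ for a fixed sign vector with $\bm1^\top z=0$. We take $K_0\ge2$, $|\cT_k|=\Delta$ for $k\ge1$, and $|\cT_0|\ge\Lambda$.
\item In the \emph{hidden} version, $w^0$ is an independent uniform sign vector, $\cT_0$ is empty, $K_0\ge1$, and $\Lambda\le|\cT_k|\le2\Lambda$ for $k\ge1$.
\end{itemize}
Let $\xi$ be an independent uniform sign. The label vector $x(t)$ equals $x^k$ on $\cT_k$ for $k\le K_0$. On $\cT_{K_0+1}$, it equals $x^{K_0+1}$ if $\xi=1$ and $x^{K_0}$ if $\xi=-1$. For signs $\varsigma_t$ specified later, with $\varsigma_t=1$ on $\cT_0$, set
$$\bm P_t=\frac\rho2\big\{\bm1\bm1^\top+4\alpha\varsigma_t\,x(t)x(t)^\top\big\}.$$
All entries lie in $[\rho/4,3\rho/4]$.

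This is a test prior with $\tau^\circ=\min\cT_{K_0+1}$. Indeed, $\E\bm1^\top x^k=0$, and $\E x_i^kx_i^{k+1}$ equals $\bar\gamma$ for $k\ge1$ and $2\bar\gamma$ for $k=0$ in the revealed version. By Hoeffding's inequality, with probability at least $1-1/n$, all of $\bm1^\top x^k/n$ and $(x^k)^\top x^{k+1}/n$ are within $3\sqrt{\ell/n}=o(\bar\gamma)$ of their means. Consecutive planes $\mathrm{span}(\bm1,x^k)$ share the vector $\bm1$, and their other principal cosine then lies in $[\gamma,1/2]$. So the overlaps are at least $\gamma$ and the change magnitudes are at least $3/2$. The nonzero singular values of $\bm P_t$ are at least $2\rho\alpha(n-|\bm1^\top x(t)|)\ge n\rho\alpha$.

The layers in $\cT_0$ are independent of everything else and have a known law. An \emph{observation} is a pair $o=(t,\{i,j\})$ with $t\notin\cT_0$. Put $Y_o=\varsigma_tx_i(t)x_j(t)$, so that $P_o=\rho/2+2\rho\alpha Y_o$. The \emph{level} of $o$ is $\min\{k,K_0\}$, where $t\in\cT_k$. Given $\xi$, labels of different nodes, and labels of one node at levels at least two apart, are functions of disjoint sets of independent variables.

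In a set $F$ of observations, call an endpoint $i$ of a non-loop $o\in F$ \emph{loose} if no other member of $F$ contains $i$ and has level within one of that of $o$. We will use the following consequence.
\begin{itemize}
\item[($*$)] Given $\xi$, the label at a loose endpoint is independent of all other factors in $\prod_{o\in F}Y_o$. Its conditional mean is $\pm2\bar\gamma$ at level 1 of the revealed version, and zero in all other cases.
\end{itemize}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:stat}.}
It suffices to give a test prior under which the laws of the data given $\xi=1$ and given $\xi=-1$ are within $1/5$ in total variation. Any guess of $\xi$ is then wrong with probability at least $2/5$. So any estimator fails on some member of $\mathcal P$ with probability at least $2/5-1/n\ge1/3$.

\emph{Case 1: $d\Delta\le c_3$.} Use the revealed chain with $K_0=\nu$ and $\varsigma_t\equiv1$. Loops carry no information, and we discard them. We first compare the data with an erasure model, following \citet{Polyanskiy2020}. Let $\eta=64d/n\le1$ and let $\mathsf H$ be the binary entropy in nats. The function
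$$\pi\mapsto\eta\,\mathsf H(\pi)-\mathsf H(\rho/2-2\rho\alpha+4\rho\alpha\pi)$$
has second derivative at most $-4\eta+256\rho\alpha^2=0$. By Jensen's inequality, the mutual information satisfies $I(\xi;A_o)\le\eta\,I(\xi;Y_o)$ for every joint law of $(\xi,Y_o)$. Apply this conditionally on all other data. It shows that the information about $\xi$ cannot decrease if $A_o$ is replaced by a variable that reveals $Y_o$ with probability $\eta$ and is blank otherwise. Replacing the observations one at a time gives
$$I(\xi;\bm A_1,\dots,\bm A_T)\le I\big(\xi;(Y_o)_{o\in\mathcal R}\mid\mathcal R\big),$$
where $\mathcal R$ contains each observation independently with probability $\eta$.

Call $F$ \emph{bad} if it contains an observation of level $K_0$ and has no loose endpoint at a level above 1. If $F$ is not bad, then $\E(\prod_{o\in F}Y_o\mid\xi)$ does not depend on $\xi$: either $F$ avoids level $K_0$, or the expectation is zero by ($*$). These moments determine the law of a sign vector. Hence the information is at most $\log2$ times the probability that $\mathcal R$ contains a bad set.

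A \emph{path} is a sequence $o_1,\dots,o_m$ in which $o_l$ joins $i_{l-1}$ to $i_l$, the nodes $i_0,\dots,i_m$ are distinct, consecutive levels differ by at most one, and some level equals $K_0$. Three consecutive levels contain at most $4\Delta$ times, so there are at most $mn^{m+1}(4\Delta)^m$ paths of length $m$. Take a longest path in a bad set $F$. If $m<K_0$, then $o_1$ has level above 1, so its endpoint $i_0$ is not loose. Some further member of $F$ then contains $i_0$ and has level within one of that of $o_1$. By maximality, its other node is one of $i_1,\dots,i_m$. Put $\varphi=4\Delta n\eta=256d\Delta$. Since $n\le2^{K_0}$, the probability that $\mathcal R$ contains a bad set is at most
$$\sum_{m\ge K_0}mn\varphi^m+\sum_{m\ge1}m^2\varphi^{m+1}\le\sum_{m\ge1}m(2\varphi)^m+\sum_{m\ge1}m^2\varphi^{m+1}\le Cc_3$$
for small $c_3$. Pinsker's inequality finishes this case.

\emph{Case 2: $d\Delta\delta\sqrt n\le c_3$.} Pair up the nodes within each of the two communities of $z$. Let $w$ equal $(1,-1)$ or $(-1,1)$ on each pair, independently and uniformly, and put $y_i=z_i(1+\sqrt\delta\,w_i)$. If $\xi=-1$, all layers have mean $\bm P^0=\frac\rho2(\bm1\bm1^\top+4\alpha zz^\top)$. If $\xi=1$, the last $\Delta$ layers use $y$ in place of $z$. The vector $y-z$ is orthogonal to $\bm1$ and $z$. So the overlap is $(1+\delta)^{-1/2}\ge\gamma$, the change magnitude is $2\delta/(1+\delta)\ge\delta$, and both sequences lie in $\mathcal P$.

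Let $g_{ij}=\sqrt\delta(w_i+w_j)+\delta w_iw_j$, and define $g'_{ij}$ from an independent copy $w'$. The chi-square divergence of the mixture from the null satisfies
$$1+\chi^2\le\E\exp\Big(\Delta\sum_{i\le j}b_{ij}g_{ij}g'_{ij}\Big),\qquad b_{ij}=\frac{4\rho^2\alpha^2}{P^0_{ij}(1-P^0_{ij})}\le\frac{64d}n .$$
The weight $b_{ij}$ depends only on the communities of $i$ and $j$. Let $Z_a$ be the sum of $w_iw_i'$ over community $a$. Both $w$ and $w'$ sum to zero on each community, so the sum of $g_{ij}g'_{ij}$ over $i$ in community $a$ and $j$ in community $a'$ equals $\delta n(Z_a+Z_{a'})/2+\delta^2Z_aZ_{a'}$. Also $|Z_a|\le n/2$ and $\sum_i|g_{ii}g'_{ii}|\le9n\delta$. The exponent is therefore at most
$$Cd\Delta\delta(|Z_1|+|Z_2|+1)\le Cc_3(|Z_1|+|Z_2|+1)/\sqrt n .$$
The variables $Z_a/\sqrt n$ are independent and $1$-sub-Gaussian. Hence $\chi^2\to0$ as $c_3\to0$, uniformly in the other parameters. \hfill$\blacksquare$

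\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:comp}.}
Use the hidden chain in case (i) and the revealed chain in case (ii), and put $W=\Lambda$ and $W=\Delta$, respectively. Outside $\cT_0$, let the $\varsigma_t$ be independent uniform signs. Averaging $f$ over the layers in $\cT_0$ increases neither its degree nor its risk, so we may assume that $f$ does not involve them.

\emph{Step 1: reduction to cumulants.} Write $\kappa_F=\cum(\xi,(Y_o)_{o\in F})$ for the joint cumulant. We claim that
\begin{equation}\label{eq:SW}
(\E\xi f)^2\le\E f^2\sum_{1\le|F|\le D}(32d/n)^{|F|}\kappa_F^2 .
\end{equation}
This is a form of the bound of \citet{Schramm2022} for binary data, and we include a proof. Take $f$ multilinear, and let $\partial_Ff$ be its mixed derivative in the variables $(A_o)_{o\in F}$. The moment--cumulant formula, applied to each monomial, gives
$$\E\xi f=\sum_{|F|\le D}\cum(\xi,(P_o)_{o\in F})\,\E\partial_Ff=\sum_{1\le|F|\le D}(2\rho\alpha)^{|F|}\kappa_F\,\E\partial_Ff .$$
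Realize $A_o=1\{U_o\le P_o\}$, with uniform variables $U_o$ that are independent of each other and of the prior. Let $\psi(u)=(4/\rho)1\{u\le\rho/4\}-4\cdot1\{u>3/4\}$. Then $\E\psi(U_o)=0$ and $\E\psi(U_o)^2\le8/\rho$. Because $\rho/4\le P_o\le3/4$, we also have $\E\{f\prod_{o\in F}\psi(U_o)\}=\E\partial_Ff$. These products are orthogonal, so Bessel's inequality gives $\sum_F(\rho/8)^{|F|}(\E\partial_Ff)^2\le\E f^2$. Cauchy--Schwarz now yields \eqref{eq:SW}.

\emph{Step 2: the sets that contribute.} Link two observations if they have the same time, or if they share a node and their levels differ by at most one. Split $F$ into connected components under these links. A \emph{leaf} of a component is a node of degree one in it, where loops count twice. Every leaf is a loose endpoint in $F$. If $\kappa_F\ne0$, each component has the following properties.
\begin{enumerate}
\item[(P1)] It contains an observation of level $K_0$.
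\item[(P2)] Each of its times occurs in at least two of its observations.
\item[(P3)] In case (i) it has no leaves. In case (ii) all its leaves are at level 1.
\end{enumerate}
Indeed, a component that violates (P1) is independent of $\xi$ and the other components jointly, so the cumulant vanishes. For the other two properties, write $\kappa_F$ as a sum over partitions $\pi$ of the $|F|+1$ variables. Each term is $(-1)^{|\pi|-1}(|\pi|-1)!$ times the product of the moments of the blocks. If (P2) fails, every term has a moment containing a lone factor $\varsigma_t$, and so vanishes. If (P3) fails, every term vanishes by ($*$).

Property ($*$) also shows that each product of moments is at most $(2\bar\gamma)^{u(F)}$ in absolute value, where $u(F)$ is the total number of leaves of the components. The sum $\sum_\pi(|\pi|-1)!$ counts ordered partitions whose first block contains $\xi$, so it is at most $(|F|+1)^{|F|}$. Thus $|\kappa_F|\le(2D)^{|F|}(2\bar\gamma)^{u(F)}$. This bound factorizes over components. With $p=4\bar\gamma^2$, the sum in \eqref{eq:SW} is therefore at most $e^\Xi-1$, where
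$$\Xi=\sum_F(128D^2d/n)^{|F|}p^{u(F)}$$
and $F$ now ranges over connected sets of size at most $D$ that satisfy (P1)--(P3).

\emph{Step 3: counting.} Let such a set have $m$ observations, $u$ leaves, $v$ other nodes and $s$ distinct times. Then
\begin{equation}\label{eq:count}
m\ge2,\qquad s\le m/2,\qquad u+2v\le2m,\qquad u+v+s\le2m+1 .
\end{equation}
The first two bounds follow from (P2), and the third from summing degrees. For the last, order the observations so that each after the first is linked to an earlier one. Each of these brings at most two new items among its time and its nodes.

By (P1) and connectedness, the times lie in the last $m+1$ intervals, which contain at most $4DW$ times outside $\cT_0$. Once the nodes and times are chosen, there are at most $4D^3$ choices for each observation. The number of sets with given $(m,u,v,s)$ is thus at most $n^{u+v}W^s(16D^4)^m$. Their contribution to $\Xi$ is at most $(CD^6)^m\omega$, where
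$$\omega=d^mW^sn^{a}p^u,\qquad a=u+v-m .$$

If $u=0$, then $a\le0$ and $\omega\le(d^2W)^{m/2}\le\beta^{m/2}$.

If $u\ge1$, we are in case (ii). Put $y=np^2=256\max\{1,n\gamma^4\}$, so that $1\le y\le n$. By \eqref{eq:count}, $a\le u/2$ and $a\le m+1-s$. Since $p\le1$, it follows that $n^ap^u\le y^{\max\{a,0\}}\le y^{m+1-s}$. Hence
$$\omega\le y\,(dy)^{m-2s}(d^2\Delta y)^s\le n\,C^m\beta^{m-s}\le n\,C^m\beta^{m/2},$$
where we used $d^2\Delta y\le256\beta$ and $dy\le256\beta/c_3$. By (P1) and (P3), the set meets both level 1 and level $K_0$, so $m\ge K_0$. The choice of $K_0$ gives $n\le\beta^{-m/4}$, and so $\omega\le C^m\beta^{m/4}$.

For each $m$ there are at most $(2m+1)^3$ triples $(u,v,s)$. In both cases, therefore,
$$\Xi\le\sum_{m\ge2}(CD^6\beta^{1/4})^m$$
with an absolute constant $C$. If $CD^6\beta^{1/4}\le1/2$, then $e^\Xi-1\le c_4D^{12}\sqrt\beta$. By \eqref{eq:SW},
$$\E(f-\xi)^2\ge\E f^2-2\{(e^\Xi-1)\E f^2\}^{1/2}+1\ge1-(e^\Xi-1)\ge1-c_4D^{12}\sqrt\beta .$$
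If $CD^6\beta^{1/4}>1/2$, the claim is trivial for $c_4\ge4C^2$. \hfill$\blacksquare$

\end{document}
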